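# The Limiting Distribution of Nuclear Norm Penalized Estimators of Interactive Fixed Effect Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive the $\sqrt{NT}$ limiting distribution of the nuclear norm penalized slope estimator in a linear panel with a bounded number of interactive fixed effects. The regressors are nonrandom, no unit or period has high leverage, and the errors are i.i.d. and satisfy a Poincaré inequality. Under a nondegeneracy condition on a deterministic convex problem, the estimator is asymptotically normal around a center that we compute up to $o((NT)^{-1/2})$. The condition holds in the design of Moon and Weidner (2016), who obtained the leading bias only. It also holds for factors of any strength when the regressors have high rank and the penalty is below the noise level. The penalty may be zero unless $N/T$ approaches one.

## 1. Introduction

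Interactive fixed effects allow the unobserved heterogeneity in a panel to be a low-rank matrix that is arbitrarily related to the regressors. The least squares estimator of this model has a normal limit under strong factors (Bai 2009), but it solves a non-convex problem. A nuclear norm penalty makes the problem convex at the cost of a bias.

Moon and Weidner (2016, Theorem 5) found the leading term of that bias. They require strong factors, proportional $N$ and $T$, a penalty $\sqrt N\ll\psi\ll\sqrt{NT}$, and a design condition that ensures recovery of the rank. Their remainder is $o_P(\psi/\sqrt{NT})$, which is too coarse to reveal the sampling distribution. They name small penalties as an open extension.

Later work gives rates for the convex estimator and distributions for other estimators built from it. Moon and Weidner (2026) prove $\sqrt{\min(N,T)}$-consistency, including for the zero-penalty limit, and then iterate toward least squares. Beyhum and Gautier (2019) prove normality of a two-stage estimator. Farias, Li, and Peng (2021) prove normality of a debiased estimator when the penalty and the factors both dominate the noise. Armstrong, Weidner, and Zeleneev (2022) give bias-aware intervals under weak factors. To our knowledge, the limiting distribution of the convex estimator itself has not been derived.

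This paper derives it. Under Assumptions 1–3, Theorem 6 shows that the estimator is asymptotically normal at rate $\sqrt{NT}$. The center solves an explicit noise-free convex problem, up to a correction for the skewness of the errors. The theorem allows weak factors, any ratio $N/T$, and penalties so small that a positive fraction of all singular values is fitted. In two leading cases the variance has a closed form, and it exceeds the least squares variance by a factor of at most $9\pi^2/64$ (Corollary 7).

Our conditions on the errors are stronger than those of Moon and Weidner: we need i.i.d. errors and strictly exogenous regressors. We also exclude a threshold configuration in which normality can fail, and penalties $o(\sqrt N)$ when $N/T\to1$. Section 5 discusses these limits.

The proofs draw on random matrix theory. The cumulant expansion is due to Khorunzhy, Khoruzhenko, and Pastur (1996). We combine it with Poincaré inequalities and characteristic functions as in Pastur and Shcherbina (2011). The deterministic equivalent is of the type in Dozier and Silverstein (2007). Related limit theorems for functions of undeformed Wigner matrices are in Erdős and Schröder (2016) and Cipolloni, Erdős, and Schröder (2023), and a third-moment shift of outlying eigenvalues appears in Knowles and Yin (2013). Our problem combines a function with a kink inside the spectrum, a signal of unbounded rank and norm, and a mean that must be found more accurately than the standard deviation.

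## 2. Model

We observe $N\times T$ matrices $Y,X_1,\dots,X_K$ with
$$Y=\beta\cdot X+\Gamma+e,\qquad \Gamma=\lambda f',\qquad \operatorname{rank}(\Gamma)=R_0,$$
where $\beta\cdot X=\sum_k\beta_kX_k$ and $K$ is fixed. The matrices $X_k$ and $\Gamma$ and the penalty $\psi\ge0$ are nonrandom and may depend on $N,T$. Let $d=N+T$.

**Notation.** The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The Euclidean norm is $|\cdot|$, and $\langle A,A_1\rangle=\operatorname{tr}(A'A_1)$. We write $P_\lambda=I-M_\lambda$ for the projector on the span of $\lambda$, $X_k^\perp=M_\lambda X_kM_f$, and $\mathbf 1$ for the $N\times T$ matrix of ones. An odd function $\phi$ acts on singular values: $\phi(A)=\sum_r\phi(s_r(A))u_rv_r'$. The derivative of this map is $D\phi(A)[\cdot]$.

**Assumption 1 (Errors).** *The $e_{it}$ are i.i.d. from a fixed law with mean zero, variance $\sigma^2>0$ and third moment $m_3$. For some $C$ and all smooth $\phi$, $\operatorname{Var}\phi(e_{it})\le C\sigma^2\,\mathbb E\,\phi'(e_{it})^2$.*

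Every log-concave law satisfies this inequality (Bobkov 1999).

**Assumption 2 (Design).** *As $N,T\to\infty$:*

*(i) $R_0=O(1)$ and $\|X_k\|_F=O(\sqrt{NT})$.*

*(ii) Either the errors are normal, or the largest row and column norms of $X_k/\sqrt{NT}$, $P_\lambda$ and $P_f$ tend to zero.*

*(iii) $\liminf\,(\psi/\sqrt d+|N-T|/d)>0$.*

## 3. Penalized Estimation

For $\psi>0$, let $\widehat\beta(\psi)$ be any minimizer of
$$S_{NT}(b,\psi)=\min_{L}\frac1{NT}\left(\|Y-b\cdot X-L\|_F^2+2\psi\|L\|_*\right).$$
Let $\widehat\beta(0)$ be any minimizer of $\|Y-b\cdot X\|_*$. Define
$$\kappa=\max(\psi,\sigma\sqrt d),\qquad \rho(x)=\frac{\kappa}{\max(\psi,\sqrt x)},\qquad h(s)=s\,\rho(s^2),\qquad h(0)=0.$$

For even, convex, differentiable $\Phi$, the map $A\mapsto\sum_r\Phi(s_r(A))$ is convex with gradient $\Phi'(A)$ (Lewis 1995). The profile objective has this form with a Huber function $\Phi$ (Moon and Weidner 2016, equation 4.2). Its gradient in $b$ is therefore a negative multiple of the vector with entries $\langle X_k,h(Y-b\cdot X)\rangle$. For $\psi=0$ the same expression gives a subgradient.

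On average, the noise replaces $h$ by a smoother function. Put $p=N\sigma^2$, $q=T\sigma^2$ and $x_\pm=(\sqrt p\pm\sqrt q)^2$. For $\theta\ge0$ define the probability measure
$$\nu_\theta(dx)=\frac{\sqrt{(x_+-x)(x-x_-)}\;1_{[x_-,x_+]}(x)}{2\pi\{(\theta^2+p)(\theta^2+q)-\theta^2x\}}\,dx+\Big(1-\frac{pq}{\theta^4}\Big)_+\delta_{x_\theta}(dx),$$
where $x_\theta=(\theta^2+p)(\theta^2+q)/\theta^2$. The atom is at the squared outlying singular value created by a signal of size $\theta$ (Benaych-Georges and Nadakuditi 2012). Noiry (2019) studies measures of this kind. Define the odd functions
$$\bar h(\theta)=\theta\int\rho\,d\nu_{|\theta|},\qquad \tilde h(\theta)=\frac{\bar h(\theta)-\bar h'(0)\,\theta}{\theta^2}.$$
The *center* $\bar\beta$ solves
$$\langle X_k,\bar h(\bar A)\rangle=0\quad(k=1,\dots,K),\qquad \bar A=\Gamma-(\bar\beta-\beta)\cdot X. \tag{3.1}$$
By Lemma 4(a), this is the first-order condition of a convex problem.

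## 4. Asymptotics of the Penalized Estimator

### 4.1. The Deterministic Problem

Let $w_\psi$ be a root of largest modulus of $(w+p)(w+q)=\psi^2w$. Define
$$H_{kl}=\frac{\langle X_k,D\bar h(\bar A)[X_l]\rangle}{NT},\qquad B_k=\frac{m_3\,\langle X_k,D\tilde h(\bar A)[\mathbf 1]\rangle}{\sqrt{NT}}.$$
These derivatives exist under part (ii) of the next assumption.

**Assumption 3 (Nondegeneracy).** *For some $\epsilon>0$ and all large $N,T$, equation (3.1) has a solution such that:*

*(i) $|\bar\beta-\beta|\le\kappa/(\epsilon\sqrt{NT})$.*

*(ii) $|w_\psi-\theta^2|\ge\epsilon\kappa^2$ for $\theta=0$ and for every singular value $\theta$ of $\bar A$.*

*(iii) The smallest eigenvalue of $H$ is at least $\epsilon$.*

If $\psi$ exceeds the noise level $\sigma(\sqrt N+\sqrt T)$, then $x_\theta=\psi^2$ at $\theta^2=w_\psi$. Part (ii) thus keeps outlying singular values away from the threshold $\psi$. They may lie on either side of it.

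We say that the regressors have *high rank* if there is a $c>0$ such that, for every fixed $m$,
$$\liminf\ \min_{|\alpha|=1}\frac1{NT}\sum_{r>m}s_r(\alpha\cdot X)^2>c .$$
This allows the regressors to have factors of their own.

**Lemma 4.** *Let Assumption 2(i) and (iii) hold.*

*(a) $\bar h$ is continuous and nondecreasing, and $\kappa\theta/\sqrt{2\kappa^2+\theta^2}\le\bar h(\theta)\le\kappa$ for $\theta\ge0$.*

*(b) If the regressors have high rank, (3.1) has a solution satisfying Assumption 3(i). If that solution satisfies 3(ii), it also satisfies 3(iii).*

*(c) If $\psi\le(1-\epsilon')\sigma(\sqrt N+\sqrt T)$ for some $\epsilon'>0$, then Assumption 3(ii) holds.*

### 4.2. Asymptotic Results

We first expand the gradient of the profile objective. For $t\in\mathbb R^K$ let
$$\Psi_k(t)=\frac1{\sqrt{NT}}\Big\langle X_k,\;h\big(Y-(\bar\beta+t/\sqrt{NT})\cdot X\big)\Big\rangle .$$
Let $\Omega$ be the covariance matrix that $\Psi(0)$ would have if the errors were $\mathcal N(0,\sigma^2)$.

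**Theorem 5.** *Let Assumptions 1–3 hold. Then $H$, $B$, $\Omega$ and $\Omega^{-1}$ are bounded, and for every fixed $L$,*
$$\Omega^{-1/2}\{\Psi(0)-B\}\to_d\mathcal N(0,I_K),\qquad \sup_{|t|\le L}|\Psi(t)-\Psi(0)+Ht|\to_P0 .$$

The proof is in the appendix. To pass to the estimator we use a convexity argument as in Pollard (1991). Let $t^*=H^{-1}\Psi(0)=O_P(1)$. Uniformly on any sphere $|t-t^*|=\epsilon$,
$$-(t-t^*)'\Psi(t)=(t-t^*)'H(t-t^*)+o_P(1),$$
which is positive with probability approaching one. The convex objective then increases in every outward direction, so all its minimizers lie inside the sphere. This proves our main result.

**Theorem 6.** *Let Assumptions 1–3 hold. Then*
$$\Omega^{-1/2}\Big\{H\sqrt{NT}\big(\widehat\beta(\psi)-\bar\beta\big)-B\Big\}\to_d\mathcal N(0,I_K).$$
*In particular, this holds under Assumptions 1 and 2 whenever the regressors have high rank and $0\le\psi\le(1-\epsilon')\sigma(\sqrt N+\sqrt T)$ for some $\epsilon'>0$, whatever the strength of the factors.*

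### 4.3. Bias and Efficiency with Dominant Factors

Let $\Gamma=U_\Gamma\Sigma V_\Gamma'$ be a reduced singular value decomposition, and put
$$W_{NT,kl}=\frac{\langle X_k^\perp,X_l^\perp\rangle}{NT},\qquad D_{NT,k}=\frac{\langle X_k,U_\Gamma V_\Gamma'\rangle}{\sqrt{NT}} .$$
These agree with the quantities of Moon and Weidner (2016) when $\lambda'\lambda$ and $f'f$ are diagonal. Also define
$$\gamma_1=\int\rho\,d\nu_0,\qquad\gamma_2=\int\rho^2d\nu_0,\qquad\gamma_3=\frac1{pq}\int(x-p-q)\rho(x)\,\nu_0(dx).$$

**Corollary 7.** *Let Assumptions 1 and 2 hold, let $W_{NT}\to W>0$, and let $s_{R_0}(\Gamma)/\kappa\to\infty$ or $R_0=0$. Put $\varrho=\|(W^{-1}D_{NT})\cdot X^\perp\|/\sqrt{NT}$. Suppose that either*

*(a) $\psi/\sqrt d\to\infty$ and $\limsup\varrho<1$, or*

*(b) $\psi=O(\sqrt d)$, $N/T\to a\in(0,\infty)$ and $\varrho\to0$.*

*Then Assumption 3 holds,*
$$\bar\beta-\beta=\frac{\kappa}{\gamma_1\sqrt{NT}}\{W^{-1}D_{NT}+o(1)\},\qquad B_k=\frac{m_3\gamma_3\langle X_k^\perp,\mathbf 1\rangle}{\sqrt{NT}}+o(1),$$
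*and*
$$\frac{\gamma_1}{\sqrt{\gamma_2}}\Big\{\sqrt{NT}\big(\widehat\beta(\psi)-\bar\beta\big)-\gamma_1^{-1}W^{-1}B\Big\}\to_d\mathcal N(0,\sigma^2W^{-1}).$$
*The efficiency $\gamma_1^2/\gamma_2$ relative to least squares is nondecreasing in $\psi$ and lies in $[64/(9\pi^2),1]$. At $\psi=0$ it approaches the lower bound as $N/T\to1$.*

Case (a) contains the design and penalty conditions of Theorem 5 in Moon and Weidner (2016), and $\limsup\varrho<1$ is their condition (4.4). Here $\kappa=\psi$, $\gamma_1=\gamma_2=1$ and $\gamma_3=0$. We recover their bias formula and find that the estimator fluctuates around $\bar\beta$ with the least squares variance.

In case (b), $\varrho\to0$ holds if $\|X_k^\perp\|=o(\sqrt{NT})$ or if $D_{NT}\to0$. The constant $64/(9\pi^2)\approx0.72$ is the analogue of the efficiency $2/\pi$ of the sample median.

Below the noise level $\gamma_3<0$. For example, with $\Gamma=0$, $X_1=\mathbf 1$, proportional $N,T$ and $\psi$ as in Lemma 4(c), skewed errors cause a bias of the same order as the standard deviation.

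## 5. Limits of the Analysis

Assumption 3(ii) cannot be dropped. Take $N=T=\psi$, standard normal errors, $\Gamma=2Nuv'$ and $X_1=Nuv'+\sqrt N\,O$. Here $u,v$ are unit vectors, and $O$ has $N-1$ unit singular values with $u'O=0$ and $Ov=0$. This regressor has high rank.

Put $b=\beta+1+t/N$, $\xi_1=u'ev$ and $\xi_2=\langle O,e\rangle/\sqrt N$. Second-order perturbation of $Y-bX_1$ gives $s_1=N-t+\xi_1+1+o_P(1)$, while $s_2=O_P(\sqrt N)$. Up to a term free of $t$, the objective $NT\,S_{NT}=\|Y-bX_1\|_F^2-(s_1-N)_+^2$ therefore equals
$$2t^2-2t(\xi_1+\xi_2+1)-(\xi_1+1-t)_+^2+o_P(1).$$
By convexity, $N(\widehat\beta-\beta-1)=\min\{\xi_2,(\xi_1+\xi_2+1)/2\}+o_P(1)$. The two tails of the limit decay at different rates, so it is not normal.

We have not treated $N/T\to1$ with $\psi=o(\sqrt N)$, nor dependent or heteroskedastic errors. Also, $\bar\beta$ depends on $\Gamma$, so Theorem 6 does not by itself give a feasible confidence interval for $\beta$.

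## Appendix A. Preliminaries

**Units.** It suffices to consider unit error variance. We then divide $Y,\Gamma,e,\psi$ by $\kappa$ and $X_k$ by $\sqrt{NT}$, keeping the same symbols. Now
$$\kappa=1,\quad\psi\le1,\quad p+q=d\sigma^2\le1,\quad\sigma\to0,\quad|m_3|\le C\sigma^3,\quad\|X_k\|_F\le C,$$
and
$$\Psi_k(t)=\frac{\langle X_k,h(\bar A-\sigma t\cdot X+e)\rangle}{\sigma},\quad H_{kl}=\langle X_k,D\bar h(\bar A)[X_l]\rangle,\quad B_k=\frac{m_3\langle X_k,D\tilde h(\bar A)[\mathbf 1]\rangle}{\sigma}.$$
The constants $C,c>0$ do not depend on $N,T$, and we pass to subsequences freely. In Appendices A–C, $A=\Gamma-\delta\cdot X$ and $X_0=\alpha\cdot X$ with $\delta,\alpha$ bounded. By Weyl's inequality, $\sum_r\min\{1,s_r(A)^2\}\le C$.

**Dilations.** Let $\mathcal A,\mathcal X,\mathcal E,\mathcal U$ be the symmetric $d\times d$ matrices with zero diagonal blocks and upper right blocks $A,X_0,e,\mathbf 1$. Let $P_1,P_2$ project on the first $N$ and the last $T$ coordinates, and let $J=P_1-P_2$. Write $a\sim b$ if the indices $a,b$ lie in different blocks. For a matrix $Q$, let $Q_{12}$ be its upper right block, and put
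$$Q^o=\tfrac12(Q-JQJ),\qquad \mathcal S(Q)=\sigma^2\{\operatorname{tr}(P_2Q)P_1+\operatorname{tr}(P_1Q)P_2\}.$$
The resolvent $G(z)=(\mathcal A+\mathcal E-z)^{-1}$ satisfies $JG(z)J=-G(-z)$ and $G(z)G(z')=G[z,z']$, where brackets denote a divided difference. By Cauchy's formula, locally uniform bounds on an analytic function pass to its divided differences. We write $\eta=\operatorname{Im}z$.

**Deterministic equivalent.** For $z_1,z_2$ in the upper half plane $\mathbb C^+$, the system
$$\omega_1=z_1-q/\omega_2,\qquad\omega_2=z_2-p/\omega_1\tag{A.1}$$
has a solution in $(\mathbb C^+)^2$ by Brouwer's theorem. With $w=\omega_1\omega_2$, any such solution satisfies
$$\omega_1=\frac{w+p}{z_2},\quad\omega_2=\frac{w+q}{z_1},\quad w+p+q+\frac{pq}w=z_1z_2,\quad\frac{pq}{|w|^2}=\prod_{j=1,2}\Big(1-\frac{\operatorname{Im}z_j}{\operatorname{Im}\omega_j}\Big).\tag{A.2}$$
Thus $\operatorname{Im}\omega_j\ge\operatorname{Im}z_j$ and $|w|>\sqrt{pq}$, and the solution is unique. Taking $z_1=z_2=z$ defines $\omega_j(z)$ and $w(z)$, which we extend to $\eta<0$ by conjugation.

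Put $\Lambda=\omega_1P_1+\omega_2P_2$ and $\Pi=(\mathcal A-\Lambda)^{-1}$. On the plane spanned by a singular pair of $A$ with value $\theta$,
$$\Pi=\frac1{\theta^2-w}\begin{pmatrix}\omega_2&\theta\\\theta&\omega_1\end{pmatrix}.\tag{A.3}$$

Call $z\in\mathbb C^+$ *regular* if $|\operatorname{Re}z|\le C$, $|z|\ge c$, and $|w-\theta^2|\ge c(|z|^2+\theta^2)$ for $\theta=0$ and all singular values $\theta$ of $A$. At regular points, (A.2) and (A.3) give $|\omega_j|\asymp|z|$ and
$$\|\Pi\|+\|\Pi+\Lambda^{-1}\|_F+|\operatorname{tr}P_j(\Pi+\Lambda^{-1})|\le C/|z|.\tag{A.4}$$
Points with bounded real part and $\eta\ge c$ are regular, because $|w-\theta^2|\ge\eta^2$ and $|w-z^2|\le2$.

Call $A$ *separated* if $\psi\ge c$ and Assumption 3(ii) holds with $A$ in place of $\bar A$. By continuity of the roots of a quadratic, $w(\psi+i\eta)$ approaches $w_\psi$ or its conjugate as $\eta\downarrow0$, uniformly in $(p,q,\psi)$. So if $A$ is separated, the whole ray $\{\psi+i\eta:\eta>0\}$ is regular.

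**Integral representations.** As a function of $z^2$, $w$ is analytic off $[x_-,x_+]$, preserves $\mathbb C^+$, and equals $z^2-p-q+O(|z|^{-2})$ at infinity. On the cut, $|w|^2=pq$. Stieltjes inversion gives
$$\int\frac{\nu_\theta(dx)}{x-z^2}=\frac1{\theta^2-w(z)}.$$
Hence $\nu_\theta$ is a probability measure, is weakly continuous in $\theta$, and has mean $p+q+\theta^2$.

For $\psi>0$ let
$$\mathcal I[\phi]=\frac2{\pi\psi}\int_0^\infty\eta\operatorname{Im}\phi(\psi+i\eta)\,d\eta .$$
Direct integration gives $\mathcal I[1/(x-z^2)]=\rho(x)$, with a positive integrand. Therefore
$$h(A+e)=\mathcal I[G_{12}],\qquad\bar h(A)=\mathcal I[\Pi_{12}],\qquad\tilde h(A)=\mathcal I[\Pi_{12}/w].$$
If $A$ is separated and $\|A_1\|_F\le c$, the Neumann expansion of $\Pi$ to first order in $A_1$ has remainder $O(\|A_1\|_F^2|z|^{-3})$. Thus, in Frobenius norm,
$$\bar h(A+A_1)=\bar h(A)+D\bar h(A)[A_1]+O(\|A_1\|_F^2),\qquad D\tilde h(A)[\mathbf 1]=-\mathcal I[(\Pi\mathcal U\Pi)_{12}/w].\tag{A.5}$$
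Since $|\bar h(\theta)|\le|\theta|/\psi$ and $\|\Pi_{12}\|_F\le C$, Lemma 4(a) and (A.5) also bound $D\bar h(A)$. The same representations show that $\bar h''$ is bounded and $\tilde h(\theta)=O(\theta)$ on a fixed neighborhood of zero.

**Moment inequalities.** The Poincaré inequality tensorizes. Applying it also to the second and fourth powers of a centered function gives
$$\|\phi-\mathbb E\phi\|_{L^r}\le C\sigma\|\nabla\phi\|_{L^r},\qquad r=2,4,8.\tag{A.6}$$
For a single error $\xi$, Cauchy–Schwarz and two uses of the Poincaré inequality give
$$|\mathbb E\xi\phi-\sigma^2\mathbb E\phi'|=|\mathbb E\,\xi(\phi-\xi\,\mathbb E\phi')|\le C\sigma^3\|\phi''\|_{L^2}.$$
We can also apply this to $\phi-\xi^2\mathbb E\phi''/2$.

Let $\partial$ denote differentiation in $\mathcal E_{ab}=\mathcal E_{ba}$, and set $\mathcal R=\sum_{a\sim b}\mathbb E[\mathcal E_{ab}\phi_{ab}-\sigma^2\partial\phi_{ab}]$. Conditioning on the other entries yields
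$$|\mathcal R|\le C\sigma^3\sum_{a\sim b}\|\partial^2\phi_{ab}\|_{L^2},\qquad\Big|\mathcal R-\frac{m_3}2\sum_{a\sim b}\mathbb E\,\partial^2\phi_{ab}\Big|\le C\sigma^4\sum_{a\sim b}\|\partial^3\phi_{ab}\|_{L^2}.\tag{A.7}$$
For normal errors, $\mathcal R=0$.

## Appendix B. Resolvent Estimates

Let $\Lambda_*=\omega_{*1}P_1+\omega_{*2}P_2$ be deterministic with $\omega_{*j}$ in the same half plane as $z$. Put $\Pi_*=(\mathcal A-\Lambda_*)^{-1}$ and $V=Q\Pi_*$ for a deterministic $Q$, and let $v_a$ be the norm of column $a$ of $V$. We have
$$G-\Pi_*=\Pi_*(z-\Lambda_*-\mathcal E)G,\qquad \partial(GV)_{ba}=-G_{bb}(GV)_{aa}-G_{ab}(GV)_{ba}.$$
For smooth bounded $\chi$, with $\phi_{ab}=\chi\,(GV)_{ba}$ in $\mathcal R$, it follows that
$$\begin{aligned}\mathbb E[\chi\operatorname{tr}Q(G-\Pi_*)]={}&\mathbb E[\chi\operatorname{tr}(z+\mathcal S(G)-\Lambda_*)GV]+\sigma^2\mathbb E[\chi\operatorname{tr}G^oGV]\\&-\sigma^2\sum_{a\sim b}\mathbb E[(\partial\chi)(GV)_{ba}]-\mathcal R.\end{aligned}\tag{B.1}$$
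We also need
$$\partial^2(GV)_{ba}=2(G_{ab}^2+G_{aa}G_{bb})(GV)_{ba}+4G_{ab}G_{bb}(GV)_{aa}.\tag{B.2}$$

**Lemma 8.** *There is a $C_0$ such that, if $\eta\ge C_0\sigma$ and $z$ and all points vertically above it are regular, then*
$$\|\mathbb EG-\Pi\|+\|(\mathbb EG-\Pi)_{12}\|_F\le\frac{C\sigma}{\eta|z|^2}.$$
*On compact subsets of $\mathbb C\setminus\mathbb R$, moreover, $\|\mathbb EG-\Pi\|_F\le C\sigma$, and the two diagonal values of $z+\mathcal S(G)-\Lambda$ are $O(\sigma^2)$ in $L^2$.*

*Proof.* Put $\epsilon=\sigma/\eta$ and $\ell=\|\mathbb EG\|\le1/\eta$.

*Step 1: bilinear forms.* For complex unit vectors $x,y$ we have $|\nabla x'Gy|\le2|Gx||Gy|$ and $|Gx|^2=\operatorname{Im}(x^*Gx)/\eta$. By (A.6), the quantity $\tau=\sup_{x,y}\|x'Gy\|_{L^8}$ satisfies $\tau\le\ell+C\epsilon\tau$. For large $C_0$ this gives
$$\|x'Gy\|_{L^8}\le2\ell,\qquad\|x'(G-\mathbb EG)y\|_{L^8}\le C\epsilon\ell.\tag{B.3}$$
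Similarly, $\operatorname{sd}(\operatorname{tr}GV)\le C\sigma(\mathbb E\|GVG\|_F^2)^{1/2}\le C\sigma\eta^{-3/2}\ell^{1/2}\|V\|_F$ for any deterministic $V$.

*Step 2: the error in (B.1).* Take $\chi=1$ and $\Lambda_*=z+\mathbb E\mathcal S(G)$, and scale $Q$ so that $\|V\|_F=1$.

The first term is $\sigma^2$ times a sum of two covariances of traces. It is at most $C\sigma^4\sqrt d\,\eta^{-3}\ell\le C\epsilon^3\ell$.

For the second term, $|x'G^oGy|\le\frac12(|Gx|+|GJx|)|Gy|$ gives $\|\mathbb EG^oG\|\le\ell/\eta$. The term is therefore at most $\sigma^2\sqrt d\,\ell/\eta\le\epsilon\ell$.

For $\mathcal R$, (B.3) gives $\|(GV)_{aa}\|_{L^8}\le2\ell v_a$ and
$$\sum_b\|(GV)_{ba}\|_{L^8}\le C\ell v_a(\sqrt d+d\epsilon),\qquad\sum_b\|G_{ab}\|_{L^8}\le C\ell(\sqrt d+d\epsilon).$$
Since $\sum_av_a\le\sqrt d$, (A.7) and (B.2) yield $|\mathcal R|\le C\ell^3(\sigma+\epsilon)$. Taking the supremum over $Q$,
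$$\|\mathbb EG-\Pi_*\|_F\le C\|\Pi_*\|\,\epsilon\ell(1+\ell^2).\tag{B.4}$$

*Step 3: stability.* Suppose that $\|\mathbb EG-\Pi\|\le c_0$ for a small constant $c_0$. Then $\ell\le C/|z|$, and
$$\Lambda_*-\Lambda=\mathcal S(\mathbb EG-\Pi)+\mathcal S(\Pi+\Lambda^{-1})$$
has norm at most $c_0+C\sigma^2$. Hence the regularity inequalities and (A.4) also hold for the starred quantities, and (B.4) is at most $C\epsilon/|z|^2$.

The pair $(\omega_{*1},\omega_{*2})$ solves (A.1) with $z_j=z+\Delta_j$, where $\Delta_j$ are the diagonal values of $\mathcal S(\mathbb EG-\Pi_*)+\mathcal S(\Pi_*+\Lambda_*^{-1})$. Thus $|\Delta_j|\le C\epsilon^2\eta\le\eta/2$. By (A.2),
$$(w_*-w)\Big(1-\frac{pq}{ww_*}\Big)=z_1z_2-z^2,\qquad\Big|1-\frac{pq}{ww_*}\Big|\ge1-\frac{\sqrt{pq}}{|w|}\ge\frac{c\eta}{|z|}.$$
It follows that $|w_*-w|\le C\epsilon^2|z|^2$ and $\|\Lambda_*-\Lambda\|\le C\epsilon^2|z|$. Then (A.3) gives
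$$\|\Pi_*-\Pi\|+\|(\Pi_*-\Pi)_{12}\|_F\le C\epsilon^2/|z|\le C\epsilon/|z|^2 .$$

This is the asserted bound. For large $C_0$ it improves the hypothesis of this step to $c_0/2$. The hypothesis holds for $\eta\ge2/c_0$, so by continuity it holds down to $\eta=C_0\sigma$.

On compact sets, $\|\Pi_*-\Pi\|_F\le C\sqrt d\,\sigma^2\le C\sigma$, and the diagonal values of $\mathcal S(G)$ have standard deviation at most $C\sigma^3\sqrt d\le C\sigma^2$. ∎

In the next two lemmas, all spectral arguments lie in a compact subset of $\mathbb C\setminus\mathbb R$, so all resolvents have bounded norm.

**Lemma 9.** *(a) Let $Q$ be $\mathcal X$ or $\mathcal X\Pi(z)$, possibly multiplied on the right by $P_j$ or $J$. Then $\operatorname{tr}QG(z_1)$ and $\operatorname{tr}QG(z_1)G(z_2)$ are bounded in $L^2$.*

*(b) $\|\mathbb E\,G(z_1)\mathcal XG(z_2)-\Pi(z_1)\mathcal X\Pi(z_2)\|_F\le C\sigma$.*

*Proof.* (a) Since $\mathcal X$ has zero diagonal blocks, (A.4) shows that $\|Q\|_F$ and $\operatorname{tr}P_jQ$ are bounded. Also $\|\mathbb EG+\Lambda^{-1}\|_F\le C$. The first trace therefore has bounded mean, and its variance is $O(\sigma^2)$ by (A.6). The second trace is a divided difference of the first.

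(b) Write $G_j=G(z_j)$, $Z=G_1\mathcal XG_2$ and $V=Q\Pi(z_1)$, with $\|Q\|_F\le1$. The calculation behind (B.1), now with $\phi_{ab}=(ZV)_{ba}$, gives
$$\begin{aligned}\mathbb E\operatorname{tr}Q\{G_1-\Pi(z_1)\}\mathcal XG_2={}&\mathbb E\operatorname{tr}\{z_1+\mathcal S(G_1)-\Lambda(z_1)\}ZV+\mathbb E\operatorname{tr}\mathcal S(Z)G_2V\\&+\sigma^2\sum_{a\sim b}\mathbb E[(G_1)_{ba}(ZV)_{ba}+Z_{ba}(G_2V)_{ba}]-\mathcal R.\end{aligned}$$
The first term is $O(\sigma^2)$ because $\|ZV\|_*\le C$. Part (a) and $G_2J=-JG(-z_2)$ show that $\operatorname{tr}P_jZ$ is bounded in $L^2$. So the second term is $O(\sigma^2\sqrt d)$, and so is the third by Cauchy–Schwarz.

Finally, $|\partial^2\phi_{ab}|\le C(n_a+n_b)v_a$, where $n_a$ is the norm of row $a$ of $Z$. As $\sum_an_a^2\le C$, (A.7) gives $\mathcal R=O(\sigma^3d)$. All four terms are thus $O(\sigma)$, and Lemma 8 applied to $G_2$ completes the proof. ∎

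Define a kernel that depends on the error law only through $\sigma$:
$$\mathcal C(z,z')=\sum_{\zeta=\pm z'}\operatorname{tr}\{\Pi(\zeta)\,\mathcal X\,\Pi[\zeta,z]\,\mathcal X\,\Pi(z)\}.$$

**Lemma 10.** *We have*
$$\mathbb E\operatorname{tr}\mathcal X(G-\Pi)=-m_3w^{-1}\operatorname{tr}(\mathcal X\Pi\mathcal U\Pi)+o(\sigma).$$
*Let $F=\sigma^{-1}\sum_jc_j\operatorname{tr}\mathcal X\{G(z_j)-\Pi(z_j)\}$ be a fixed, finite, real-valued combination, and put $v=\sum_{j,l}c_jc_l\,\mathcal C(z_j,z_l)$. Then $\operatorname{Var}F-v\to0$ and $\mathbb Ee^{it(F-\mathbb EF)}-e^{-t^2v/2}\to0$.*

*Proof.* Use (B.1) with $Q=\mathcal X$, $\Lambda_*=\Lambda$ and $\chi=e^{itF}$, for bounded $t$. Let $Z_j=G(z_j)\mathcal XG(z_j)$.

*Step 1: the first three terms.* Since $G^o=\{G(z)+G(-z)\}/2$, the first two terms are $O(\sigma^2)$ by Lemmas 8 and 9(a). The third term equals
$$2it\sigma\sum_jc_j\,\mathbb E[\chi\operatorname{tr}Z_j^oGV],\qquad 2Z_j^o=\sum_{\zeta=\pm z_j}G(\zeta)\mathcal XG(\zeta).$$
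Each trace has bounded gradient, so its variance is $O(\sigma^2)$. Its mean follows from Lemma 9(b) by taking a divided difference. The third term is thus $it\sigma\,\mathbb E\chi\sum_jc_j\,\mathcal C(z,z_j)+O(\sigma^2)$.

For normal errors $\mathcal R=0=m_3$, and Steps 2 and 3 are not needed.

*Step 2: the entries are small.* Let $\mathcal P=\operatorname{diag}(P_\lambda,P_f)$. The matrix $\mathcal A\Pi=I+\Lambda\Pi$ is bounded, and $(I-\mathcal P)\mathcal A$ involves only $\delta\cdot X$. By Assumption 2(ii), the rows of $\Pi+\Lambda^{-1}=\Lambda^{-1}\mathcal A\Pi$ tend to zero uniformly. So do the entries of $\Pi\mathcal X\Pi$. Moreover, $\Pi\mathcal X\Pi-\Lambda^{-1}\mathcal X\Lambda^{-1}$ has bounded nuclear norm, so the diagonal of $\Pi\mathcal X\Pi$ has bounded $\ell^1$ norm.

For all $a,b$ put $u_{ab}=|(GV)_{ba}|+\sum_j|(Z_j)_{ab}|$ and $\bar u_{ab}=u_{ab}+u_{aa}+u_{bb}$. By (A.6), the entries in $u_{ab}$ deviate from their means by at most $C\sigma(n_a+n_b)$ in $L^8$. Here $n_a$ is $v_a$ plus the $L^8$ norms of the lengths of column $a$ of the $Z_j$. Those lengths are Lipschitz in $e$, so (A.6) gives $\sum_an_a^2\le C+Cd\sigma^2\le C$. With Lemmas 8 and 9(b) for the means, we obtain
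$$\sum_{a,b}\|u_{ab}\|_{L^8}^2\le C,\quad\max_{a,b}\|u_{ab}\|_{L^8}\to0,\quad\sum_a\|u_{aa}\|_{L^8}^2\to0,\quad\sigma^2\sum_{a,b}\|\bar u_{ab}\|_{L^8}^2\to0.\tag{B.5}$$

*Step 3: the term $\mathcal R$.* Drop the indices $ab$, and note that $u\le\bar u\le C$. We have $|\partial F|\le Cu/\sigma$. For $1\le r\le3$ we also have $|\partial^rF|\le C\bar u/\sigma$ and $|\partial^r(GV)_{ba}|\le C\bar u$. The product rule gives
$$\sigma^2|\partial^2\phi-\chi\,\partial^2(GV)_{ba}|+\sigma^3|\partial^3\phi|\le C(u^3+\sigma u\bar u+\sigma^2\bar u^2+\sigma^3\bar u).$$
By (B.5) and Cauchy–Schwarz, the $L^2$ norms of the right side sum to $o(1)$. Hence (A.7) gives
$$\mathcal R=\frac{m_3}2\sum_{a\sim b}\mathbb E[\chi\,\partial^2(GV)_{ba}]+o(\sigma).$$

Now insert (B.2). The terms containing $G_{ab}^2$ contribute $O(\sigma^3\sqrt d)$. Those containing $(GV)_{aa}$ contribute at most $C\sigma^3\sqrt d\sum_a\mathbb Eu_{aa}=o(\sigma)$.

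The vector of diagonal entries of $G+\Lambda^{-1}$ has bounded mean square length, by Lemma 8, (A.4) and (A.6). We may therefore replace $G_{aa}G_{bb}$ by $1/w$ at cost $O(\sigma^3\sqrt d)$. We may then replace $\operatorname{tr}\mathcal UGV$ by $\operatorname{tr}\mathcal U\Pi V$ at cost $O(\sigma^4d)$. Thus
$$\mathcal R=\mathbb E\chi\cdot m_3w^{-1}\operatorname{tr}(\mathcal X\Pi\mathcal U\Pi)+o(\sigma).$$

*Step 4: conclusion.* Setting $t=0$ gives the formula for the mean. Summing over $z=z_j$ shows that $\varphi(t)=\mathbb Ee^{itF}$ satisfies
$$\varphi'(t)=(i\,\mathbb EF-tv)\,\varphi(t)+o(1)$$
locally uniformly, with $\mathbb EF$ and $v$ bounded. Solving this equation gives the normal approximation. The variance converges because $F-\mathbb EF$ is bounded in $L^4$. ∎

## Appendix C. From Resolvents to the Score

**Lemma 11.** *Let $A$ be separated and put $\Xi(A)=\sigma^{-1}\langle X_0,h(A+e)\rangle$. Let $v^*$ be its variance under normal errors. Then:*

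*(a) $\mathbb E\,\Xi(A)=\sigma^{-1}\langle X_0,\bar h(A)+m_3D\tilde h(A)[\mathbf 1]\rangle+o(1)$.*

*(b) $v^*$ is bounded, and $\mathbb Ee^{it(\Xi-\mathbb E\Xi)}-e^{-t^2v^*/2}\to0$.*

*(c) $\operatorname{Var}\{\Xi(A-\sigma t\cdot X)-\Xi(A)\}\to0$ for fixed $t\in\mathbb R^K$.*

*Proof.* (a) We must apply $\mathcal I$ to
$$\sigma^{-1}\big\langle X_0,\;(\mathbb EG-\Pi+m_3w^{-1}\Pi\mathcal U\Pi)_{12}\big\rangle$$
and show that the result vanishes. For fixed $\eta$ this function tends to zero by Lemma 10. For $\eta\ge C_0\sigma$, its product with $\eta$ is at most $C/|z|^2$ by Lemma 8 and (A.4). Dominated convergence handles this range.

On $\eta<C_0\sigma$ the two deterministic terms contribute $O(\sigma)$. For the remaining term, consider the analytic function
$$g(\zeta)=\sigma\langle X_0,\mathbb EG(\psi+\sigma\zeta)_{12}\rangle,\qquad\zeta\in\mathbb C^+ .$$
Let $z_0=\psi+iC_0\sigma$. We have
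$$G(z)=G(z_0)+(z-z_0)G(z_0)G(z),\qquad |G(z)y|\le(1+|z-z_0|/\eta)\,|G(z_0)y|.$$
For unit $y$, Lemma 8 gives $\|\mathbb EG(z_0)\|\le C$ and $\mathbb E|G(z_0)y|^2\le C/\sigma$. Together with $\sigma\|X_0\|_*\le C$, this yields
$$|g(\zeta)|\le C(1+|\zeta|)^2/\operatorname{Im}\zeta .$$

Lemma 8 also gives $g(iy)=O(\sigma)$ for $y\ge C_0$. By Vitali's theorem, $g\to0$ on all of $\mathbb C^+$. The remaining contribution is at most $C\int_0^{C_0}y|g(iy)|\,dy$, which vanishes by dominated convergence.

(b) Let $\lambda_j,y_j$ be the eigenpairs of $\mathcal A+\mathcal E$. The Daleckii–Krein formula (Bhatia 1997, Chapter V) says that the derivative of a function $\phi$ of a symmetric matrix multiplies entries in the eigenbasis by $\phi[\lambda_j,\lambda_l]$. With (A.6),
$$\operatorname{Var}\operatorname{tr}\mathcal X\phi(\mathcal A+\mathcal E)\le C\sigma^2\,\mathbb E\sum_{j,l}\phi[\lambda_j,\lambda_l]^2(y_j'\mathcal Xy_l)^2.\tag{C.1}$$
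The bounds that we derive from (C.1) extend to Lipschitz $\phi$ by mollification. In particular $v^*$ is bounded.

The functions $(x-z)^{-2}$, $z\notin\mathbb R$, span a dense subspace of $C_0(\mathbb R)$. Indeed, a finite measure that annihilates them has zero Stieltjes transform. Pass to a subsequence along which $\psi$ converges, and fix a small $\epsilon>0$. There is then a fixed real function $h_\epsilon=\sum_jc_j(x-z_j)^{-1}$ such that $\phi=h-h_\epsilon$ eventually satisfies $|\phi'|\le C$ everywhere and $|\phi'|\le\epsilon$ outside the $\epsilon^2$-neighborhood of $\pm\psi$.

Consequently $|\phi[x,y]|\le C\epsilon$ unless $x$ is within $\epsilon$ of $\pm\psi$. The indicator of that set is at most $2\epsilon\sum_\pm\operatorname{Im}(x\mp\psi-i\epsilon)^{-1}$. So (C.1) is at most
$$C\sigma^2\Big\{\epsilon^2+\epsilon\sum_\pm\operatorname{tr}\mathcal X^2\operatorname{Im}\mathbb EG(\pm\psi+i\epsilon)\Big\}\le C\sigma^2\epsilon ,$$
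by Lemma 8 and the symmetry $JG(z)J=-G(-z)$.

Since $\Xi=(2\sigma)^{-1}\operatorname{tr}\mathcal Xh(\mathcal A+\mathcal E)$, replacing $h$ by $h_\epsilon$ changes $\Xi-\mathbb E\Xi$ by $O(\sqrt\epsilon)$ in $L^2$. This holds for the actual errors and for normal errors. Apply Lemma 10 under both laws and let $\epsilon\to0$.

(c) The shifted matrix is also separated, so the same approximation applies to it. The gradient of $\operatorname{tr}\mathcal XG$ is $-2(G\mathcal XG)_{12}$, and the shift changes it by $O(\sigma)$. By (A.6), the variance in (c) is $O(\sigma^2)$ when $h_\epsilon$ replaces $h$. Let $\epsilon\to0$. ∎

## Appendix D. Proofs of the Results in Section 4

The function $\bar h$ does not change as $\psi$ ranges over $[0,|\sqrt p-\sqrt q|]$, because $\nu_\theta$ is supported on $[x_-,\infty)$. By Assumption 2(iii), we may therefore assume $\psi\ge c$ in arguments about $\bar h$.

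**Proof of Lemma 4.** (c) Take a limit point of $(p,q,\psi)$. It satisfies $\psi<\sqrt p+\sqrt q$. If a root of largest modulus lay in $[0,\infty)$, both roots would be nonnegative. Their sum $\psi^2-p-q$ would then be at least $2\sqrt{pq}$, a contradiction. So $w_\psi$ stays away from $[0,\infty)$.

(a) Continuity follows from weak continuity of $\nu_\theta$. The lower bound follows from $\rho(x)\ge(1+x)^{-1/2}$ and Jensen's inequality.

For the rest, fix $p,q,\psi$ and take normal errors of size $jN\times jT$ and variance $\sigma^2/j$. For unit vectors $u,v$ and $\theta^2\ne w_\psi$, Lemma 11(a) gives $\mathbb E\,u'h(\theta uv'+e)v\to\bar h(\theta)$ as $j\to\infty$. The left side is at most one. It is nondecreasing in $\theta$ because $h$ is the gradient of a convex function. Both properties pass to the limit. (The proof of Lemma 11 does not use Lemma 4.)

(b) Let $A=\Gamma-\delta\cdot X$ and $m_k(\delta)=\langle X_k,\bar h(A)\rangle$. By (a), $-m$ is the gradient of a convex function. For $|\delta|=L$, the inequalities of von Neumann and Weyl give
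$$-\delta'm(\delta)=\langle A-\Gamma,\bar h(A)\rangle\ge\sum_{r>R_0}s_r(A)\,\bar h(s_r(A))-CL .$$
At most $R_0+CL^2$ singular values of $A$ exceed one, and $s\bar h(s)\ge s^2/2$ for $s\le1$. Also $s_r(A)\ge s_{r+R_0}(\delta\cdot X)$. By high rank, the right side is eventually at least $cL^2/2-CL$. This is positive for a large fixed $L$, so $m$ has a zero with $|\delta|<L$.

Now assume 3(ii), and let $\lambda_j,y_j$ be the eigenpairs of the dilation of $\bar A$. Then
$$\alpha'H\alpha=\frac12\sum_{j,l}\bar h[\lambda_j,\lambda_l](y_j'\mathcal Xy_l)^2,$$
with nonnegative terms. Since $\bar h'(0)\ge1/\sqrt2$ and $\bar h''$ is bounded near zero, $\bar h'\ge1/2$ on a fixed interval $[-\theta_1,\theta_1]$. At most a fixed number $n$ of singular values of $\bar A$ exceed $\theta_1$. Keeping only the terms with both eigenvalues in that interval gives $\alpha'H\alpha\ge\frac12\sum_{r>2n}s_r(\alpha\cdot X)^2$. High rank now yields 3(iii). ∎

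**Proof of Theorem 5.** *Case 1: $\psi\ge c$.* Here $\bar A$ is separated, and $H$ and $B$ are bounded by (A.4) and (A.5). The vector $B$ changes by $o(1)$ when $\bar A$ is shifted by $O(\sigma)$. So Lemma 11(a), (3.1) and (A.5) give
$$\mathbb E\Psi(t)=B-Ht+o(1).$$
Lemma 11(c) gives the expansion for each $t$. It is uniform on bounded sets because $\Psi$ is Lipschitz in $t$ with a bounded constant.

To bound $\Omega$ from below, take normal errors and a unit vector $\alpha$. Shifting their mean by $-\sigma\alpha\cdot X$ has chi-square divergence $\exp(\|\alpha\cdot X\|_F^2)-1\le C$. The shift changes the mean of $\alpha'\Psi(0)$ by $-\alpha'H\alpha+o(1)$. Cauchy–Schwarz then gives $\alpha'\Omega\alpha\ge c$. Normality follows from Lemma 11(b) and the Cramér–Wold device.

*Case 2: $\psi\to0$.* Now $p+q=1$, and after transposing we may assume $N\le c_1T$ with $c_1<1$. Put $s_0=(1-\sqrt{c_1})/2$, which is less than $\sqrt q-\sqrt p$. We show that the smallest singular value of $\bar A+e$ stays away from zero.

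For i.i.d. centered entries with four moments and $N/T\to c_1$, Bai and Yin (1993) prove that $s_N(e)/(\sigma\sqrt T)\to1-\sqrt{c_1}$. Deleting rows cannot decrease the smallest singular value. So $s_N(e)\ge s_0$ with probability approaching one.

On this event the projector $P_e$ on the row space of $e$ satisfies
$$P_e\preceq(1+y^2/s_0^2)\,e'e(e'e+y^2)^{-1}=(1+y^2/s_0^2)\,\{I+zG_{22}(z)\},\qquad z=iy,$$
where $G$ is the resolvent for $A=0$. Let $F$ be deterministic with a bounded number $n$ of orthonormal columns. By Lemma 8 and (B.3),
$$F'(I+zG_{22})F=-(p/w)I+o_P(1),\qquad|p/w|\le\sqrt{c_1}.$$
For a small fixed $y$ we get $\|F'P_eF\|\le c_2+o_P(1)$, where $c_2<1$ does not depend on $n$. Therefore $s_N(eM_F)\ge4\psi_1-o_P(1)$, where $4\psi_1=s_0\sqrt{1-c_2}$.

Let $F$ span the right singular vectors of $\bar A$ whose singular values exceed $\psi_1$. Then
$$s_N(\bar A+e)\ge s_N(eM_F)-\psi_1>2\psi_1$$
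with probability approaching one. For normal errors the failure probability is exponentially small in $T$. This follows from the bound $\mathbb P\{s_N(eM_F)\le\sigma(\sqrt{T-n}-\sqrt N-x)\}\le e^{-x^2/2}$ of Davidson and Szarek (2001, Theorem II.13).

On the event $s_N(\bar A+e)>2\psi_1$, the processes $\Psi$ for the penalties $\psi$ and $\psi_1$ eventually coincide on $|t|\le L$. Both are bounded by $Cd$, so the two matrices $\Omega$ differ by $o(1)$. The two penalties have the same $\bar\beta$, $H$ and $B$, and $\psi_1$ satisfies 3(ii) by Lemma 4(c). Case 1 now applies to $\psi_1$. ∎

**Proof of Corollary 7.** As just shown, we may assume $\psi\ge c$.

*The center.* For bounded $\delta$, split $A=\Gamma-\delta\cdot X$ into its leading $R_0$ singular components and a remainder $A^-$. The leading singular values diverge. By the Davis–Kahan theorem (Bhatia 1997, Chapter VII), a spectral projector moves by at most a constant times the perturbation divided by the spectral gap. Applied to the dilation, this shows that the leading part has polar factor $U_\Gamma V_\Gamma'+o(1)$, and that its annihilators satisfy $\widehat M_\lambda=M_\lambda+o(1)$ and $\widehat M_f=M_f+o(1)$.

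The matrix $\widehat M_\lambda\Gamma=A^-+\widehat M_\lambda(\delta\cdot X)$ is bounded, so $\widehat M_\lambda\Gamma\widehat M_f=\widehat M_\lambda\Gamma P_f\widehat M_f\to0$. Hence $A^-=-\delta\cdot X^\perp+o(1)$ in Frobenius norm. By Lemma 4(a), $\bar h$ tends to one at the leading singular values.

Write $\delta=W^{-1}D_{NT}/\gamma_1+s$ with $|s|$ small.

- In case (a), $p,q\to0$, $w_\psi\to1$, and $\|A^-\|$ stays below one. At its singular values $\nu_\theta$ is supported in $[0,1]$, so $\bar h(A^-)=A^-$.
- In case (b), $|w_\psi|\ge\sqrt{pq}\ge c$ and $\|A^-\|\le C|s|+o(1)$. Near zero, $\bar h(\theta)=\gamma_1\theta+O(\theta^3)$.

In both cases $A$ is separated and
$$m(\delta)=-\gamma_1Ws+O(|s|^2)+o(1),$$
uniformly for small $s$. By convexity, $m$ has a zero at some $s=o(1)$. Comparison with (A.5) gives $H=\gamma_1W+o(1)$. This verifies Assumption 3 and the formula for $\bar\beta$.

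*$\Omega$ and $B$ in case (a).* Here $B=O(\sigma^2d)=o(1)$. For normal errors, $\|e\|\to_P0$. So $\bar A+e$ has $R_0$ diverging singular values, and the others stay below one. By the Daleckii–Krein formula, the gradient of $\langle X_0,h(\bar A+e)\rangle$ is bounded and equals $X_0^\perp+o_P(1)$. Applying (A.6) to $\langle X_0,h(\bar A+e)\rangle-\langle X_0^\perp,e\rangle$ gives $\Omega=W+o(1)$.

*$\Omega$ and $B$ in case (b).* Here $\|\Pi+(I-\mathcal P)\Lambda^{-1}\|\to0$ locally uniformly in $z$. Dominated convergence in (A.5) gives the formula for $B$, since $-\mathcal I[w^{-2}]=\tilde h'(0)=\gamma_3$.

The kernel $\mathcal C$ is within $o(1)$ of the kernel for the pair $(A,X_0)=(0,X_0^\perp)$. By the proof of Lemma 11(b), the same is true of $v^*$. For normal $e$, invariance under sign changes and permutations of rows and columns shows that the entries of $h(e)$ are centered, uncorrelated and of equal variance. Hence
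$$v^*=\|X_0^\perp\|_F^2\,\frac{\mathbb E\|h(e)\|_F^2}{NT\sigma^2}+o(1).$$
By the Marchenko–Pastur theorem, the measure $(NT\sigma^2)^{-1}\sum_rs_r(e)^2\delta_{s_r(e)^2}$ is asymptotically $\nu_0$. Thus $\Omega=\gamma_2W+o(1)$. In both cases Theorem 6 gives the stated limit.

*Efficiency.* The upper bound is Cauchy–Schwarz. The function $\rho$ is proportional to $y_\tau=\min(x^{-1/2},\tau)$ with $\tau=1/\psi$. Taking expectations under $\nu_0$,
$$\frac{d}{d\tau}\log\frac{(\mathbb Ey_\tau)^2}{\mathbb Ey_\tau^2}=2\,\nu_0(x^{-1/2}>\tau)\Big(\frac1{\mathbb Ey_\tau}-\frac\tau{\mathbb Ey_\tau^2}\Big)\le0 .$$
So the efficiency is nondecreasing in $\psi$.

At $\psi=0$, take $N\le T$ and $r=\sqrt{N/T}$. Under $\nu_0$, $\sqrt{x/q}$ is distributed as $|u+r\xi|$, where $u\in\mathbb R^4$ is a fixed unit vector and $\xi$ is uniform on the unit sphere. In $\mathbb R^4$ the function $|\cdot|^{-2}$ is harmonic and $|\cdot|^{-1}$ is superharmonic. Hence $\mathbb E|u+r\xi|^{-2}=1$, and $\mathbb E|u+r\xi|^{-1}$ decreases as $r\uparrow1$ to
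$$\frac2\pi\int_0^\pi\frac{\sin^2\varphi}{2\cos(\varphi/2)}\,d\varphi=\frac8{3\pi}.$$
Squaring gives the lower bound. ∎
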